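# ON THE EXACT VALUE OF THE ROCKAFELLAR DERIVATIVE OF DIRECTIONALLY LIPSCHITZ MARGINAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\}$, with $x$ in a Banach space and $y\in\mathbb R^m$, be lower semicontinuous, and let the infimum be attained. In every nonzero direction in which $\varphi_F$ is directionally Lipschitz, its Rockafellar derivative is shown to equal an essential upper limit of lower derivatives of $f$ along an arbitrary selection of minimizers. In these derivatives the minimizer may move by $O(\lambda^{1/m})$ when the parameter moves by $\lambda$, and the exponent $1/m$ cannot be raised. The formula extends to metric spaces of $\sigma$-finite Hausdorff measure. Without the directional Lipschitz property, two-sided estimates are obtained. The results are applied to optimality conditions.

## 1. Introduction

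The object of this paper is the marginal function

$$\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\},\tag{1.1}$$

where $X\neq\{0\}$ is a real Banach space, $(Y,d)$ is a metric space, $F$ is a set-valued map from $X$ into $Y$, and $f:X\times Y\to\mathbb R\cup\{+\infty\}$.

Upper estimates for generalized derivatives of $\varphi_F$ have a long history. Hiriart-Urruty [10] treated locally Lipschitz $\varphi_F$. Luu [13, Theorems 2.1 and 3.1] dropped this restriction. For finite-dimensional $Y$ and a bounded selection of minimizers with set of accumulation points $\overline Y_0$, he proved that

$$\varphi_F^\uparrow(x_0;h)\le\sup_{y_0\in\overline Y_0}f^\uparrow(x_0,y_0;h,k).\tag{1.2}$$

Here $f$ is Lipschitz or directionally Lipschitz, and $(h,k)$ is Clarke tangent to the graph of $F$ at all the points $(x_0,y_0)$. The vector $k$ may be chosen separately for each $y_0$; see [18, Theorem 10.13] in finite dimensions and [6] for Lipschitz functions on Banach spaces. Finer upper estimates use nonconvex subdifferentials [11], [17], [20] and their directional versions [2], [14]. Such estimates are strict in general.

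For nonsmooth nonconvex problems, equalities have required more structure. They are known for Dini derivatives and Fréchet subgradients under calmness-type conditions on the minimizers [3], [9], [17]. Two results are closest to ours. Milgrom and Segal [16] show that any selection of minimizers gives the derivative of $\varphi_F$ almost everywhere if $F$ is constant and $f$ has a dominated derivative in the scalar parameter $x$. Bolte, Pauwels and Traoré [5] show that, for definable programs under a constraint qualification, any Lagrange multiplier gives the gradient almost everywhere. They also show that their theory fails without definability.

Our main result replaces (1.2) by an equality. Let $Y=\mathbb R^m$, let $\varphi_F$ be lower semicontinuous near $x_0$ and directionally Lipschitz at $x_0$ with respect to $h\ne0$, and let $\bar y$ be any selection of minimizers. Then

$$\varphi_F^\uparrow(x_0;h)=\operatorname*{ess\,lim\,sup}_{\substack{x\to x_0\\ \varphi_F(x)\to\varphi_F(x_0)}}\ \inf_{R>0}\ \liminf_{\lambda\downarrow0}\ \inf_{\substack{z\in F(x+\lambda h)\\ \|z-\bar y(x)\|\le R\lambda^{1/m}}}\frac{f(x+\lambda h,z)-f(x,\bar y(x))}{\lambda}.\tag{1.3}$$

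Nothing else is required of $f$ and $F$, and $\bar y$ need not be bounded, continuous or measurable. The exponent $1/m$ is the largest possible.

In Section 2 we estimate $\varphi_F^\uparrow$ from both sides when $\varphi_F$ is only lower semicontinuous; for closed data the upper estimate contains (1.2). Section 3 proves (1.3), its metric version and its sharpness. It also shows that the directional Lipschitz assumption cannot be omitted. Section 4 deals with optimality conditions.

## 2. Two-sided evaluations of the Rockafellar derivative of $\varphi_F$

We write $\varphi=\varphi_F$ and $M_F(x)=\{y\in F(x)\mid f(x,y)=\varphi(x)\}$. The graph of $F$ is $\mathcal F$, and $B$ is the closed unit ball of $X$. The notation $\xi\to_\varphi x$ means that $\xi\to x$ and $\varphi(\xi)\to\varphi(x)$, the value $\xi=x$ being allowed. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Fix $x_0$ with $\varphi(x_0)$ finite and put

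$$U_\delta=\{x\in X\mid \|x-x_0\|<\delta,\ |\varphi(x)-\varphi(x_0)|<\delta\}.$$

Our basic hypothesis is:

**(H)** $\varphi$ is lower semicontinuous on a neighbourhood of $x_0$, and $\bar y$ is a selection of $M_F$ on $U=U_{\delta_0}$ for some $\delta_0>0$.

Put $S=\bar y(U)$. All statements below are local. In the proofs we may therefore decrease $\delta_0$, set $F(x)=\emptyset$ outside a small closed ball about $x_0$, and assume that $\varphi$ is lower semicontinuous and bounded below on $X$. We always take $\delta\le\delta_0$.

DEFINITION 2.1 (see [7]). Under (H), the Rockafellar derivative is $\varphi^\uparrow(x_0;h)=\sup_{\varepsilon>0}\varphi^\varepsilon(x_0;h)=\lim_{\varepsilon\downarrow0}\varphi^\varepsilon(x_0;h)$, where

$$\varphi^\varepsilon(x_0;h)=\limsup_{x\to_\varphi x_0,\ \lambda\downarrow0}\ \inf_{w\in h+\varepsilon B}\frac{\varphi(x+\lambda w)-\varphi(x)}{\lambda}.$$

DEFINITION 2.2. A *gauge* is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(t)\to\gamma(0)=0$ as $t\downarrow0$. Its Hausdorff measure is

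$$\mathcal H^\gamma(S)=\lim_{\beta\downarrow0}\ \inf\Big\{\sum_{i=1}^\infty\gamma(\operatorname{diam}S_i)\ \Big|\ S\subset\bigcup_iS_i,\ \operatorname{diam}S_i\le\beta\Big\}.$$

For $\varepsilon\ge0$ and $y\in F(x)$ with $f(x,y)$ finite, put

$$\Delta_\varepsilon(x,y;h)=\inf_{R>0}\ \liminf_{\lambda\downarrow0}\ \inf_{\substack{w\in h+\varepsilon B,\ z\in F(x+\lambda w)\\ \gamma(d(z,y))\le R\lambda}}\frac{f(x+\lambda w,z)-f(x,y)}{\lambda}.\tag{2.1}$$

For fixed $h$ and $x\in U$ we abbreviate $\Delta_\varepsilon(x)=\Delta_\varepsilon(x,\bar y(x);h)$.

This quantity is nonincreasing in $\varepsilon$. For $\gamma(t)=t^s$ it admits displacements of order $\lambda^{1/s}$ and depends only on the data near $(x,y)$. Displacements of order $\lambda^{1/2}$ are familiar from smooth programming [8].

DEFINITION 2.3. Fix $h\in X$, $\varepsilon>0$ and $b\in\mathbb R$, and let $\varphi$ be finite at $\xi$ and $\xi'$. We say that a *$b$-step of length $\lambda>0$* leads from $\xi$ to $\xi'$ if

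$$\|\xi'-\xi-\lambda h\|\le\varepsilon\lambda,\qquad\varphi(\xi')\le\varphi(\xi)+b\lambda.\tag{2.2}$$

The *height* of a set $A\subset U$ is the supremum of the lengths of the $b$-steps with both ends in $A$, or $0$ if there are none. A set $N\subset U$ is *$(\varepsilon,b)$-thin* if it has countable covers by subsets of $U$ with arbitrarily small sum of heights.

Thin sets are modelled on the covers by narrow stripes in [1]. A countable union of $(\varepsilon,b)$-thin sets is $(\varepsilon,b)$-thin. Two consecutive $b$-steps form a $b$-step, and their lengths add.

Let $W(x,T)$ consist of $x$ and the ends of all $b$-steps from $x$ of length at most $T$. By (2.2) and lower semicontinuity at $x_0$, for each $\delta$ there is $\delta'\in(0,\delta)$ such that

$$W(x,T)\subset U_\delta\qquad(x\in U_{\delta'},\ 0<T<\delta').\tag{2.3}$$

We compare $\varphi^\uparrow(x_0;h)$ with the numbers

$$\overline\Phi(h)=\lim_{\varepsilon\downarrow0}\ \limsup_{x\to_\varphi x_0}\Delta_\varepsilon(x),\qquad \underline\Phi(h)=\lim_{\varepsilon\downarrow0}\ \limsup_{x\to_\varphi x_0}\ \liminf_{\xi\to_\varphi x}\Delta_\varepsilon(\xi),$$

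$$\Phi_r(h)=\limsup_{\varepsilon\downarrow0}\ \inf_{\delta,N}\ \sup_{x\in U_\delta\setminus N}\Delta_\varepsilon(x)\qquad(r\in\mathbb R),$$

where $N$ runs over the $(\varepsilon,r+\varepsilon)$-thin sets.

THEOREM 2.1. *Let (H) hold, $h\ne0$ and $\mathcal H^\gamma(S)=0$. Then*

$$\underline\Phi(h)\le\varphi^\uparrow(x_0;h)\le\overline\Phi(h),\tag{2.4}$$

*and, for every real $r\ge\varphi^\uparrow(x_0;h)$,*

$$\varphi^\uparrow(x_0;h)\le\Phi_r(h)\le\min\{r,\overline\Phi(h)\}.\tag{2.5}$$

*The second inequality in (2.4) and the first in (2.5) hold for every gauge and every $h\in X$.*

For $Y=\mathbb R^m$ the condition $\mathcal H^\gamma(S)=0$ holds whenever $\gamma(t)=o(t^m)$ as $t\downarrow0$. The proof rests on two lemmas.

LEMMA 2.1. *If $\mathcal H^\gamma(S)=0$, $0<\varepsilon<\|h\|$ and $b\in\mathbb R$, then $E=\{x\in U\mid\Delta_\varepsilon(x)>b\}$ is $(\varepsilon,b)$-thin.*

PROOF. Let $E_j$ be the set of $x\in E$ such that $f(x+\lambda w,z)>\varphi(x)+b\lambda$ whenever

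$$0<\lambda\le1/j,\quad w\in h+\varepsilon B,\quad z\in F(x+\lambda w),\quad\gamma(d(z,\bar y(x)))\le\lambda.$$

Taking $R=1$ in (2.1) shows that $E=\bigcup_jE_j$. Choose $\ell\in X^*$ with $\|\ell\|=1$ and $\ell(h)=\|h\|$. A step of length $\lambda$ increases $\ell$ by at least $(\|h\|-\varepsilon)\lambda$. Split $E_j$ into countably many sets $G$, on each of which the oscillation of $\ell$ is at most $(\|h\|-\varepsilon)/j$.

A $b$-step from $\xi\in G$ to $\xi'\in G$ has length $\lambda\le1/j$, and $f(\xi',\bar y(\xi'))=\varphi(\xi')\le\varphi(\xi)+b\lambda$. Since $\xi\in E_j$, this forces

$$\lambda<\gamma\big(d(\bar y(\xi'),\bar y(\xi))\big).$$

Hence, for any cover $\{S_i\}$ of $S$ by bounded sets, $G\cap\bar y^{-1}(S_i)$ has height at most $\gamma(\operatorname{diam}S_i)$. Thus every $G$ is thin, and so is $E$. ∎

The second lemma adapts the ordering argument of Bishop–Phelps type that underlies Treiman's theorem [21]. The case $N=\emptyset$, and with it the inequality $\varphi^\uparrow\le\overline\Phi$, is essentially that theorem.

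LEMMA 2.2. *Let $x\in U$, $T>0$, $c\le b$, and let $N$ be $(\varepsilon,b)$-thin. Suppose that*

*(a) arbitrarily short $c$-steps start from each point of $W(x,T)\setminus N$;*

*(b) $b$-steps of every length in $(0,T]$ start from each point of $W(x,T)\cap N$.*

*Then $\inf_{w\in h+\varepsilon B}\varphi(x+Tw)\le\varphi(x)+cT$.*

PROOF. Fix $\eta>0$. Choose a cover $\{A_i\}$ of $N$ and numbers $\tau_i$, each greater than the height of $A_i$, with $\sum\tau_i<\eta$. Let $I(\xi)$ be the set of those $i$ for which a $b$-step of length at least $\tau_i$ leads from a point of $A_i$ to $\xi$. Put $\pi(\xi)=\sum_{i\in I(\xi)}\tau_i\in[0,\eta)$.

If a $b$-step leads from $\xi$ to $\xi'$, then $I(\xi)\subset I(\xi')$, so $\pi(\xi)\le\pi(\xi')$. If moreover $\xi\in A_i$ and the length is $\tau_i$, then $i\in I(\xi')\setminus I(\xi)$, so

$$\pi(\xi')\ge\pi(\xi)+\tau_i.\tag{2.6}$$

Write $(t,\xi)\preceq(t',\xi')$ if the pairs are equal, or if $t<t'$ and a $b$-step of length $t'-t$ leads from $\xi$ to $\xi'$. This is a partial order. Let $Z$ be the set of pairs $(t,\xi)\succeq(0,x)$ with $t\le T$ and

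$$\varphi(\xi)\le\varphi(x)+ct+(b-c)\pi(\xi).\tag{2.7}$$

It contains $(0,x)$. A nonempty chain in $Z$ without a greatest element has a cofinal sequence $(t_n,\xi_n)$ with $t_n$ strictly increasing to some $t^*$. By (2.2) the sequence $\xi_n$ is Cauchy; let $\xi^*$ be its limit. Lower semicontinuity gives $(t_n,\xi_n)\preceq(t^*,\xi^*)$ for all $n$. Hence $\pi(\xi_n)\le\pi(\xi^*)$, and (2.7) passes to the limit. So the chain is bounded above in $Z$, and Zorn's lemma provides a maximal element $(t,\xi)$.

Suppose $t<T$. Then $\xi\in N$, since otherwise a short $c$-step would give a larger element of $Z$. Let $\xi\in A_i$. If $\tau_i\le T-t$, a $b$-step of length $\tau_i$ would give a larger element of $Z$ by (2.6). Therefore $T-t<\eta$. A $b$-step of length $T-t$ from $\xi$ now ends at a point $x+Tw$ with $w\in h+\varepsilon B$ and

$$\varphi(x+Tw)\le\varphi(x)+cT+2(b-c)\eta.$$

If $t=T$, the point $\xi$ itself has this property. Let $\eta\downarrow0$. ∎

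PROOF OF THEOREM 2.1. Fix $\varepsilon>0$ and suppose that $\Delta_\varepsilon<c$ on $U_\delta\setminus N$, where $c\in\mathbb R$. Since $\varphi(\xi)\le f(\xi,z)$ for all $z\in F(\xi)$, arbitrarily short $c$-steps start from each point of $U_\delta\setminus N$. If $N=\emptyset$, then (2.3) and Lemma 2.2 with $b=c$ give $\varphi^\varepsilon(x_0;h)\le c$. This proves $\varphi^\uparrow(x_0;h)\le\overline\Phi(h)$.

Now let $r\ge\varphi^\uparrow(x_0;h)$ be real and put $b=r+\varepsilon$. Then $b>\varphi^\varepsilon(x_0;h)$, so for all small $\delta$

$$b\text{-steps of every length in }(0,\delta)\text{ start from each point of }U_\delta.\tag{2.8}$$

If the set $N$ above is $(\varepsilon,b)$-thin, we again get $\varphi^\varepsilon(x_0;h)\le c$. For $c\le b$ this follows from (2.3), (2.8) and Lemma 2.2, and for $c>b$ it is obvious. Hence $\varphi^\uparrow(x_0;h)\le\Phi_r(h)$. The choice $N=\emptyset$ gives $\Phi_r(h)\le\overline\Phi(h)$.

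So far $h$ and $\gamma$ were arbitrary. Assume now that $\mathcal H^\gamma(S)=0$ and $\varepsilon<\|h\|$. By Lemma 2.1 we may take $N=E$ in the definition of $\Phi_r$, whence $\Phi_r(h)\le r$.

Finally, take $\delta$ as in (2.8), $\delta'$ as in (2.3), $x\in U_{\delta'}$ and $0<T<\delta'$. If $W(x,T)\subset E$, Lemma 2.2 would apply with every $c\le b$, which is impossible because $\varphi$ is bounded below. So there is $\xi_T\in W(x,T)$ with $\Delta_\varepsilon(\xi_T)\le b$. By (2.2) and lower semicontinuity, $\xi_T\to_\varphi x$ as $T\downarrow0$. Thus

$$\liminf_{\xi\to_\varphi x}\Delta_\varepsilon(\xi)\le r+\varepsilon\qquad(x\in U_{\delta'}).$$

It follows that $\underline\Phi(h)\le r$ for every real $r\ge\varphi^\uparrow(x_0;h)$, which gives the first inequality in (2.4). ∎

To compare with (1.2), let $g$ equal $f$ on $\mathcal F$ and $+\infty$ elsewhere, and let $T_{\mathcal F}$ denote the Clarke tangent cone. For a lower semicontinuous function $\psi$ that is finite at $a$, put

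$$\psi^+(a;v)=\limsup_{a'\to_\psi a,\ v'\to v,\ \lambda\downarrow0}\frac{\psi(a'+\lambda v')-\psi(a')}{\lambda}.$$

COROLLARY 2.1. *Let (H) hold. Suppose that $Y=\mathbb R^m$, $\bar y$ is bounded, $f$ is lower semicontinuous, $\mathcal F$ is closed, and $\gamma(t)=t^s$ with $s\ge1$. Let $\overline Y_0$ be the set of accumulation points of $\bar y(x)$ as $x\to_\varphi x_0$. Then, for every $h\in X$,*

$$\varphi^\uparrow(x_0;h)\le\overline\Phi(h)\le\sup_{y_0\in\overline Y_0}\inf_kg^\uparrow(x_0,y_0;h,k)\le\sup_{y_0\in\overline Y_0}\ \inf_{k:\,(h,k)\in T_{\mathcal F}(x_0,y_0)}f^+(x_0,y_0;h,k).\tag{2.9}$$

PROOF. If $x_n\to_\varphi x_0$ and $y_n=\bar y(x_n)\to y_0$, then $g(x_0,y_0)\le\lim g(x_n,y_n)=\varphi(x_0)$. Hence $y_0\in M_F(x_0)$ and $(x_n,y_n)\to_g(x_0,y_0)$.

Fix $\varepsilon>0$ and choose such a sequence with $\Delta_\varepsilon(x_n)\to\limsup_{x\to_\varphi x_0}\Delta_\varepsilon(x)$. Let $c>g^\uparrow(x_0,y_0;h,k)$. For large $n$ and all small $\lambda$ there are $w\in h+\varepsilon B$ and $k'$ with $\|k'-k\|\le\varepsilon$ such that

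$$g(x_n+\lambda w,y_n+\lambda k')\le g(x_n,y_n)+c\lambda.$$

Since $s\ge1$, the point $z=y_n+\lambda k'$ is admissible in (2.1) with $R=(\|k\|+\varepsilon)^s$. So $\Delta_\varepsilon(x_n)\le c$, and the second inequality follows.

For the third, let $(h,k)\in T_{\mathcal F}(x_0,y_0)$, $a_n\to_g(x_0,y_0)$ and $\lambda_n\downarrow0$. By [7, Theorem 2.4.5] there are $v_n\to(h,k)$ with $a_n+\lambda_nv_n\in\mathcal F$ for large $n$. The corresponding difference quotients of $g$ and $f$ coincide, so $g^\uparrow(x_0,y_0;h,k)\le f^+(x_0,y_0;h,k)$. ∎

REMARK 2.1. If $Y=\mathbb R^m$, $f$ is lower semicontinuous, $\mathcal F$ is closed and $M_F$ has a bounded selection on a neighbourhood of $x_0$, then (H) holds by compactness. Moreover, $f^+=f^\uparrow$ in the directions considered in (1.2). For such data, therefore, (2.9) contains Theorems 2.1 and 3.1 of [13].

REMARK 2.2. By (2.5), any finite upper bound $r$, however obtained, yields a bound $\Phi_r(h)$ that is at least as good. For $r=\varphi^\uparrow(x_0;h)$ we get an equality, but an implicit one, since thinness depends on $r$.

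The gain can be strict even when $\varphi$ is directionally Lipschitz in no direction. Take $X=Y=\mathbb R^2$, $x_0=0$, $h=(1,0)$, $\gamma(t)=t^3$ and

$$F(x)=\{y\mid y_2\ge\sqrt{|x_2|}\},\qquad f(x,y)=|x_1-y_1^3|+y_2.$$

Then $\varphi(x)=\sqrt{|x_2|}$ and $\varphi^\uparrow(0;h)=0$. Since $g(x,y)\ge x_1-|y_1|^3$, the last two bounds in (2.9) are at least $1$, and $k=0$ gives exactly $1$. The set $\{x\in U\mid x_1=0\}$ has height $0$ for $\varepsilon<1$. Off this set, the choice $z=\bar y(x+\lambda h)$ gives $\Delta_\varepsilon(x)\le0$. Hence $\Phi_1(h)=0$.

## 3. The case of a directionally Lipschitz marginal function

DEFINITION 3.1. The function $\varphi$ is *directionally Lipschitz* at $x_0$ with respect to $h$ if $\varphi^+(x_0;h)<+\infty$. The set of all such $h$ is denoted by $D_\varphi(x_0)$.

We use the following result of Rockafellar [7, Theorem 2.9.5]: if $D_\varphi(x_0)\ne\emptyset$, then

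$$D_\varphi(x_0)=\operatorname{int}\{h\mid\varphi^\uparrow(x_0;h)<+\infty\},\qquad\varphi^+(x_0;\cdot)=\varphi^\uparrow(x_0;\cdot)\ \text{ on }D_\varphi(x_0).\tag{3.1}$$

Such a function may be discontinuous and may take the value $+\infty$ arbitrarily near $x_0$.

DEFINITION 3.2. Let $h\ne0$. A set $N\subset X$ is *$h$-null* if $\{t\in\mathbb R\mid x+th\in N\}$ has Lebesgue measure zero for every $x\in X$. For an extended-real-valued function $\psi$ on $U$ we put

$$\operatorname*{ess\,lim\,sup}_{x\to_\varphi x_0}\psi(x)=\inf\Big\{\sup_{U_\delta\setminus N}\psi\ \Big|\ 0<\delta\le\delta_0,\ N\text{ is }h\text{-null}\Big\}.$$

THEOREM 3.1. *Let (H) hold and $0\ne h\in D_\varphi(x_0)$. Suppose that $S$ is a countable union of sets of finite $\mathcal H^\gamma$-measure. Then*

$$\varphi^\uparrow(x_0;h)=\operatorname*{ess\,lim\,sup}_{x\to_\varphi x_0}\Delta_0(x)=\lim_{\varepsilon\downarrow0}\ \operatorname*{ess\,lim\,sup}_{x\to_\varphi x_0}\Delta_\varepsilon(x).\tag{3.2}$$

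The next lemma takes the place of a calmness assumption on the minimizers. For real functions and $\gamma(t)=t$ it is classical [19, Chapter IX]. For related results on Hölder functions along arcs, see [4].

LEMMA 3.1. *Let $Q\subset\mathbb R$, and let $y:Q\to Y$ be any map whose range is a countable union of sets of finite $\mathcal H^\gamma$-measure. Then for every $t\in Q$ outside a Lebesgue null set there are $R>0$ and $t_n\in Q$ with $t_n>t$, $t_n\to t$ and*

$$\gamma\big(d(y(t_n),y(t))\big)\le R(t_n-t).$$

PROOF. Splitting $Q$ into countably many parts, we may assume that $H=\mathcal H^\gamma(y(Q))<\infty$. Let $E$ be the set of $t\in Q$ at which the assertion fails. For positive integers $R,j$, let $E_{R,j}$ consist of those $t\in E$ for which

$$\gamma\big(d(y(t'),y(t))\big)>R(t'-t)\qquad\text{for all }t'\in Q\cap(t,t+1/j].$$

For each $R$ these sets increase to $E$ as $j\to\infty$. So it suffices to prove that $G=E_{1,j}\cap I$ is null for every $j$ and every interval $I$ of length $1/j$.

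Fix $R$ and $i$. Cover $y(Q)$ by sets $S_k$ with $\gamma(\operatorname{diam}S_k)\le1/i$ and $\sum_k\gamma(\operatorname{diam}S_k)\le H+1$. Let $t<t'$ belong to $G\cap E_{R,i}\cap y^{-1}(S_k)$. Since $t\in E_{1,j}$, we have $t'-t<\gamma(\operatorname{diam}S_k)\le1/i$. Since $t\in E_{R,i}$, this improves to

$$t'-t<\gamma(\operatorname{diam}S_k)/R.$$

Summing over $k$, we find that $G\cap E_{R,i}$ has outer measure at most $(H+1)/R$. Lebesgue outer measure is continuous along increasing sequences of arbitrary sets, so the same bound holds for $G$. Let $R\to\infty$. ∎

PROOF OF THEOREM 3.1. For $\varepsilon\ge0$ let $e_\varepsilon$ be the essential upper limit of $\Delta_\varepsilon$. As $e_\varepsilon$ is nonincreasing in $\varepsilon$, it suffices to show that

$$e_0\le\varphi^\uparrow(x_0;h)\le\lim_{\varepsilon\downarrow0}e_\varepsilon.\tag{3.3}$$

Let $c>\varphi^\uparrow(x_0;h)$. By (3.1) there is $\delta$ such that $\varphi(x+\lambda h)\le\varphi(x)+c\lambda$ for $x\in U_\delta$ and $0<\lambda<\delta$. Apply Lemma 3.1 to $\bar y$ on each line parallel to $h$. We obtain an $h$-null set $N$ such that every $x\in U\setminus N$ admits $R>0$ and $\lambda_n\downarrow0$ with

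$$x+\lambda_nh\in U,\qquad\gamma\big(d(\bar y(x+\lambda_nh),\bar y(x))\big)\le R\lambda_n.$$

Taking $z=\bar y(x+\lambda_nh)$ in (2.1), we get

$$\Delta_0(x)\le\liminf_{n\to\infty}\frac{\varphi(x+\lambda_nh)-\varphi(x)}{\lambda_n}\le c\qquad(x\in U_\delta\setminus N).$$

This proves the first inequality in (3.3).

For the second, Definition 3.1 provides $a,L,\delta>0$ such that

$$\varphi(\xi+\lambda w)\le\varphi(\xi)+L\lambda\qquad(\xi\in U_\delta,\ w\in h+aB,\ 0<\lambda<\delta).\tag{3.4}$$

Fix $\varepsilon>0$ and a real $c>e_\varepsilon$, and put $\kappa=\varepsilon/a$. After decreasing $\delta$, we have $\Delta_\varepsilon<c$ on $U_\delta\setminus N$ for some $h$-null set $N$. Take $\delta'$ from (2.3) with $b=L$, and let $x\in U_{\delta'}$ and $0<T<\delta'$.

By (3.4) and (2.3), the segment $x+[0,T]h$ lies in $U_\delta$. Put $\psi(t)=\varphi(x+th)$. Then $\psi(t)-Lt$ is nonincreasing on $[0,T]$ by (3.4). Hence $\psi$ is differentiable almost everywhere, and

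$$\psi(T)-\psi(0)\le\int_0^T\psi'(t)\,dt.\tag{3.5}$$

Let $t\in(0,T)$ be a point of differentiability with $\xi=x+th\notin N$. Since $\Delta_\varepsilon(\xi)<c$, there are $\lambda_n\downarrow0$ and $w_n\in h+\varepsilon B$ with

$$\varphi(\xi+\lambda_nw_n)\le\varphi(\xi)+c\lambda_n.$$

By lower semicontinuity, $\xi+\lambda_nw_n\in U_\delta$ for large $n$. The vector $w_n'=h+(h-w_n)/\kappa$ belongs to $h+aB$ and leads back to the line:

$$\xi+\lambda_nw_n+\kappa\lambda_nw_n'=\xi+(1+\kappa)\lambda_nh.$$

So (3.4) gives $\psi(t+(1+\kappa)\lambda_n)-\psi(t)\le(c+\kappa L)\lambda_n$ for large $n$. Thus $\psi'\le(c+\kappa L)/(1+\kappa)$ almost everywhere, and by (3.5)

$$\frac{\varphi(x+Th)-\varphi(x)}{T}\le\frac{c+\kappa L}{1+\kappa}\qquad(x\in U_{\delta'},\ 0<T<\delta').$$

The right side is therefore an upper bound for $\varphi^\uparrow(x_0;h)$. Let $c\downarrow e_\varepsilon$ and then $\varepsilon\downarrow0$. ∎

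COROLLARY 3.1. *Let (H) hold, $0\ne h\in D_\varphi(x_0)$ and $Y=\mathbb R^m$. Then (1.3) holds. If $m=1$, or more generally if $S$ has $\sigma$-finite one-dimensional Hausdorff measure, then also*

$$\varphi^\uparrow(x_0;h)=\operatorname*{ess\,lim\,sup}_{x\to_\varphi x_0}\ \inf_k\ g^D(x,\bar y(x);h,k),\tag{3.6}$$

*where $g^D(a;v)=\liminf_{v'\to v,\ \lambda\downarrow0}\big(g(a+\lambda v')-g(a)\big)/\lambda$.*

PROOF. For $\gamma(t)=t^m$, bounded subsets of $\mathbb R^m$ have finite $\mathcal H^\gamma$-measure, so (3.2) gives (1.3). For $\gamma(t)=t$ and $\varepsilon>0$ we have

$$\Delta_\varepsilon(x)\le\inf_kg^D(x,\bar y(x);h,k)\le\Delta_0(x).$$

The first inequality is immediate from the definitions. The second follows by extracting a convergent subsequence from the bounded quotients $(z-\bar y(x))/\lambda$ in (2.1). Now (3.2) gives (3.6). ∎

REMARK 3.1. Theorems 2.1 and 3.1 apply with $\gamma(t)=t^s$ whenever $s$ exceeds the Hausdorff dimension $\dim_HS$. They also apply to every separable $Y$, for instance $L^2(0,1)$, with $\gamma(t)=\max\{t-\rho,0\}$ and any $\rho>0$. In that case (2.1) involves, in the limit, the points $z$ within distance $\rho$ of the selected minimizer.

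The exponent cannot be improved. The construction below follows the idea of Whitney's example [22].

THEOREM 3.2. *Let $s>0$ and $\gamma(t)=t^s$. Let $Y$ be either $\mathbb R^m$ with $m>s$, or a compact metric space with $s<\dim_HY<\infty$. Then there are a compact set $K\subset Y$ and a continuous function $f$ on $\mathbb R\times Y$, Lipschitz if $Y=\mathbb R^m$, such that for $F\equiv K$ we have $\varphi=0$ on $[-1,1]$, while*

$$\Delta_\varepsilon(x,y;1)=1-\varepsilon\qquad(|x|<1,\ y\in M_F(x),\ 0\le\varepsilon<1).$$

*Thus (3.2) and the first inequality in (2.4) fail at $x_0=0$, $h=1$ for every selection.*

PROOF. We need $\theta>s$, a compact set $K\subset Y$ and a map $p$ of $K$ onto $[-1,1]$ with

$$|p(z)-p(y)|\le C\,d(z,y)^\theta\qquad(y,z\in K).\tag{3.7}$$

Let $Y$ be compact and choose $\theta\in(s,\dim_HY)$. By a theorem of Mendel and Naor [15] (see [12, Theorem 2.4]), $Y$ has a closed subset $K$ with $\dim_HK>\theta$ that is bi-Lipschitz equivalent to an ultrametric space. By [12, Theorem 2.1 and Lemma 2.3], a compact ultrametric space of positive $\theta$-dimensional Hausdorff measure can be mapped onto a nondegenerate interval by a $\theta$-Hölder function. This gives $p$, which we extend continuously to $Y$.

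If $Y=\mathbb R^m$ with $m\ge2$, apply this to a cube with $\max\{s,1\}<\theta<m$. Then $p$ is Lipschitz on $K$, and we take a Lipschitz extension to $\mathbb R^m$. If $m=1$, take $K=[-1,1]$, $p(y)=y$ and $\theta=1$.

Put $f(x,y)=|x-p(y)|$. For $|x|\le1$ we have $\varphi(x)=0$ and $M_F(x)=K\cap p^{-1}(x)$. If $y\in M_F(x)$, $z\in K$ and $d(z,y)^s\le R\lambda$, then $|p(z)-x|\le C(R\lambda)^{\theta/s}=o(\lambda)$. Hence $f(x+\lambda w,z)=\lambda|w|+o(\lambda)$ uniformly in such $z$, and the assertion follows. ∎

REMARK 3.2. For $m\ge2$ this example has $\theta>1$. By (3.7), $(1,0)$ and $(-1,0)$ are then Fréchet subgradients of $g$ at every $(x,y)$ with $|x|<1$ and $y\in M_F(x)$. Estimates by Fréchet, limiting or Clarke multipliers therefore give at best $\varphi^\uparrow(0;1)\le1$, even if a null set of parameters is discarded. Formula (1.3) gives the true value $0$.

REMARK 3.3. The assumption $h\in D_\varphi(x_0)$ cannot be replaced by finiteness of $\varphi^\uparrow(x_0;h)$. Let $X=\mathbb R^2$, $Y=\{0,1\}$, $\gamma(t)=t$ and $\Gamma=\{(t,t^2)\mid t\ge0\}$. Put $F(x)=\{0,1\}$ and $\bar y(x)=1$ on $\Gamma$, and $F(x)=\{0\}$ and $\bar y(x)=0$ elsewhere. Then $\bar y$ is a selection of minimizers for both functions

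$$f_\alpha(x,y)=\sqrt{|x_2|}-\alpha y,\qquad\alpha\in\{0,1\}.$$

For small $\lambda$ only $z=y$ is admissible in (2.1), so the numbers $\Delta_\varepsilon(x,\bar y(x);h)$ do not depend on $\alpha$. Let $h=(1,0)$. If $\alpha=0$, then $\varphi^\uparrow(0;h)=0$. If $\alpha=1$, then $\varphi(x)=x_1-1$ on $\Gamma$ and $\varphi\ge0$ elsewhere, so $\varphi^\uparrow(0;h)=1$; since $\Gamma$ is $h$-null, (3.2) fails. Thus the derivatives (2.1) along a selection do not by themselves determine $\varphi^\uparrow$ for all lower semicontinuous $\varphi$.

The following standard conditions on the data ensure that Theorem 3.1 applies.

PROPOSITION 3.1. *In the setting of Corollary 2.1, suppose that each $y_0\in\overline Y_0$ satisfies one of the following conditions:*

*(a) $f$ is Lipschitz near $(x_0,y_0)$, and $F$ has the Aubin property there;*

*(b) for some $k$, the vector $(h,k)$ is hypertangent to $\mathcal F$ at $(x_0,y_0)$ and $f^+(x_0,y_0;h,k)<+\infty$.*

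*Then $h\in D_\varphi(x_0)$.*

PROOF. Otherwise there are $x_n\to_\varphi x_0$, $w_n\to h$ and $\lambda_n\downarrow0$ along which the difference quotients of $\varphi$ tend to $+\infty$. We may assume that $y_n=\bar y(x_n)\to y_0$. Then $(x_n,y_n)\to_f(x_0,y_0)$, as in Corollary 2.1. For large $n$ there is $z_n\in F(x_n+\lambda_nw_n)$ with $\|z_n-y_n\|=O(\lambda_n)$ in case (a), and with $z_n=y_n+\lambda_nk$ in case (b). In both cases, for some constant $C$,

$$\varphi(x_n+\lambda_nw_n)-\varphi(x_n)\le f(x_n+\lambda_nw_n,z_n)-f(x_n,y_n)\le C\lambda_n,$$

a contradiction. ∎

## 4. Applications

We turn to the abstract control problem of [13, Section 4]:

$$(P)\qquad\text{minimize }J(x,u)\quad\text{subject to}\quad u\in F(x)\cap\Omega.$$

Here $x\in X$ is the state, $\Omega\subset Y$, and $J:X\times Y\to\mathbb R\cup\{+\infty\}$. The control space $Y$ may now be any metric space. We use the preceding notation with $f=J$ and with $F(x)\cap\Omega$ in place of $F(x)$. For $h\ne0$ put

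$$\Psi(h)=\operatorname*{ess\,lim\,sup}_{x\to_\varphi x_0}\Delta_0(x,\bar y(x);h).$$

The Clarke subdifferential is $\partial\varphi(x_0)=\{x^*\in X^*\mid\langle x^*,h\rangle\le\varphi^\uparrow(x_0;h)\text{ for all }h\in X\}$.

THEOREM 4.1. *Let (H) hold.*

*(i) If $(x_0,u_0)$ solves (P), then $\overline\Phi(h)\ge0$ for all $h\in X$, and $\Phi_r(h)\ge0$ for every real $r\ge\varphi^\uparrow(x_0;h)$.*

*(ii) If $D_\varphi(x_0)\ne\emptyset$ and $S$ is a countable union of sets of finite $\mathcal H^\gamma$-measure, then*

$$\partial\varphi(x_0)=\{x^*\in X^*\mid\langle x^*,h\rangle\le\Psi(h)\text{ for all }h\in D_\varphi(x_0)\setminus\{0\}\}.\tag{4.1}$$

*In this case the condition*

$$\Psi(h)\ge0\qquad\text{for all }h\in D_\varphi(x_0)\setminus\{0\}\tag{4.2}$$

*is equivalent to $0\in\partial\varphi(x_0)$, and it is necessary for $(x_0,u_0)$ to solve (P).*

PROOF. If $(x_0,u_0)$ solves (P), then $x_0$ minimizes $\varphi$. Taking $x=x_0$ in Definition 2.1 gives $\varphi^\uparrow(x_0;\cdot)\ge0$, that is, $0\in\partial\varphi(x_0)$. So (i) follows from Theorem 2.1, and it remains to prove (4.1).

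By Theorem 3.1, $\Psi=\varphi^\uparrow(x_0;\cdot)$ on $D_\varphi(x_0)\setminus\{0\}$. This gives the inclusion $\subset$. Conversely, let $x^*$ belong to the right side of (4.1). Choose $h_0\in D_\varphi(x_0)\setminus\{0\}$ and a real $\beta_0\ge\varphi^\uparrow(x_0;h_0)$. Let $h\in X$ and $\beta\in\mathbb R$ satisfy $\varphi^\uparrow(x_0;h)\le\beta$.

The epigraph of $\varphi^\uparrow(x_0;\cdot)$ is a Clarke tangent cone [7, Theorem 2.9.1], hence a convex cone. Together with (3.1), this shows that $h+\tau h_0\in D_\varphi(x_0)\setminus\{0\}$ for all small $\tau>0$, and that

$$\langle x^*,h+\tau h_0\rangle\le\varphi^\uparrow(x_0;h+\tau h_0)\le\beta+\tau\beta_0.$$

Letting $\tau\downarrow0$ yields $\langle x^*,h\rangle\le\beta$. Thus $x^*\in\partial\varphi(x_0)$. ∎

REMARK 4.1. Condition (4.2) can reject a whole interval of states that the usual multiplier rules accept. Let $X=\mathbb R$, $Y=\mathbb R^2$ and $F\equiv Y$. Take $K$ and the Lipschitz function $p$ from the proof of Theorem 3.2, with $1<\theta<2$, and put

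$$\Omega=K,\qquad J(x,u)=-x+2|x-p(u)|.$$

If $u_0\in K$ and $x_0=p(u_0)\in(-1,1)$, then (3.7) gives

$$J(x,u)-J(x_0,u_0)\ge-2C\|u-u_0\|^\theta\qquad(x\in\mathbb R,\ u\in\Omega).$$

So $(x_0,u_0)$ is Fréchet stationary. It therefore satisfies the limiting multiplier rule and the Clarke multiplier rule [13, (4.1)]. On the other hand, $\varphi(x)=-x$ on $[-1,1]$. With $\gamma(t)=t^2$, Theorem 3.1 gives $\Psi(1)=-1$ for every selection, so (4.2) fails at each of these states.
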